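# The Value of the Koksma–Hlawka Generalization Bound under the Best Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound of analytical learning theory is an infimum of Hardy–Krause variation times star-discrepancy, taken over all factorizations of the loss through a $d$-dimensional representation. This paper evaluates that infimum instance by instance, for $m$ data points and an atomless data measure. For $d=1$, it is the Wasserstein distance between the population and sample distributions of the loss, up to $O(1/m)$. For each fixed $d\ge2$, it exceeds the true generalization gap by $O(m^{-1/2})$, and this rate is sharp. When the loss distribution has no atoms, we determine it up to a power of $\log m$ by an explicit formula in $d-1$ moment gaps and one Zolotarev-type distance. As a consequence, we obtain a converse to the Koksma–Hlawka inequality: the inequality can certify a near-$1/m$ error for a function exactly when all powers of that function are also integrated at that rate.

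## 1 Introduction

The Koksma–Hlawka inequality bounds an integration error by the variation of the integrand times the discrepancy of the points (Koksma, 1942; Hlawka, 1961). It holds for arbitrary measures (Götz, 2002; Aistleitner and Dick, 2015), and for every point set some integrand nearly attains it (Niederreiter, 1992). Much later work concerns its two factors. This includes low-discrepancy points for general measures (Aistleitner et al., 2018; Ullrich, 2026), the variation of transformed integrands (Basu and Owen, 2016), and smaller notions of variation for randomized points (Bansal and Jiang, 2024).

Kawaguchi et al. (2018) used the inequality in a different way. They fix the measure, the dataset and the learned model. They then write the loss as $f\circ\mathcal T$, where $\mathcal T$ is any measurable *representation* with values in $[0,1]^d$, and take the infimum of the bound over all such factorizations. This infimum is the central quantity of their *analytical learning theory*. It is at least the true gap, and they show that it equals the gap for the 0–1 loss. For a general loss, the choice $\mathcal T=\text{loss}$ bounds it by a Kolmogorov distance. We know of no other evaluation of it.

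We ask what this number is. Since $\mathcal T$ is unrestricted, one might expect the infimum to be the gap itself. It is not: a factorization of the loss also factorizes every function of the loss, and so it bounds their gaps too. We show that this is essentially the only obstruction. The infimum is therefore governed by the two distributions of the loss on the real line, and the dimension $d$ decides how they are compared. Wasserstein distances have been used before as upper bounds on generalization error (e.g., Chuang et al., 2021). Here one appears as the value of a bound that is defined without transport.

Section 3 states the results, and Section 4 applies them to validation data. Appendix A credits the tools that we borrow, and Appendix B contains the proofs.

## 2 Preliminaries

Throughout, $(\mathcal Z,\Sigma,\mu)$ is an atomless probability space with measurable singletons, and $Z_m=\{z_1,\dots,z_m\}$ consists of $m\ge2$ distinct points. The measurable function $L$ is the loss of a learned model. It may depend on $Z_m$ in any way, so $Z_m$ may be the training set. An unbounded $L$ has no factorization and a constant $L$ is trivial, so we rescale to $\inf L=0$ and $\sup L=1$. Positive constants $C$ are absolute, while $c_d$ and $C_d$ depend only on $d$.

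### 2.1 Discrepancy and variation

For measurable $\mathcal T:\mathcal Z\to[0,1]^d$, the *star-discrepancy* is
$$D^*[\mathcal T]=\sup_{t\in[0,1]^d}\Big|\mu(\mathcal T\le t)-\frac1m\#\{i:\mathcal T(z_i)\le t\}\Big|,$$
where vectors are compared coordinatewise.

A function $f$ on a finite product grid $G\subset[0,1]^d$ containing $\mathbf 0$ and $\mathbf 1$ has a unique expansion
$$f(x)=\sum_{t\in G}\nu_t\,1[x\le t]\qquad(x\in G).\tag{1}$$
Here $\nu_{\mathbf 1}=f(\mathbf 1)$, and the other coefficients are, up to sign, the mixed differences of $f$ on the faces through $\mathbf 1$. The *Hardy–Krause variation* is $V[f]=\sup_G\sum_{t\ne\mathbf 1}|\nu_t|$. For $d=1$, it is the total variation $\operatorname{Var}f$.

A *factorization* is a pair $(\mathcal T,f)$ with $V[f]<\infty$ and $L=f\circ\mathcal T$ everywhere on $\mathcal Z$. The bound in Theorem 1(i) of Kawaguchi et al. (2018) is
$$K_d=\inf_{(\mathcal T,f)}V[f]\,D^*[\mathcal T].$$
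Repeating a coordinate of $\mathcal T$ shows that $K_{d+1}\le K_d$.

### 2.2 Distances between loss distributions

Let $P=L_*\mu$, let $Q=\frac1m\sum_i\delta_{L(z_i)}$, and let $\sigma=P-Q$. We write $\sigma(\varphi)=\int\varphi\,d\sigma$. The $k$-th *moment gap* is $\Delta_k=\sigma(s^k)$, so $\Delta_1$ is the generalization gap.

For a signed measure $\tau$ of total mass zero on $[0,1]$, define
$$\rho_d(\tau)=\sup\big\{|\tau(\varphi)|:\ \varphi\in C^d[0,1],\ \|\varphi^{(j)}\|_\infty\le1\text{ for }1\le j\le d\big\}.$$
This is a variant of the ideal metric of Zolotarev (1976). In particular, $\rho_1(\sigma)$ is the Wasserstein distance $W_1(P,Q)$. By Taylor's formula, $\rho_d(\sigma)$ is comparable, with constants depending on $d$, to
$$\sum_{k<d}|\Delta_k|+\int_0^1\big|\sigma\big((\cdot-x)_+^{d-1}\big)\big|\,dx.$$

## 3 The value of the bound

### 3.1 Representations of a given dimension

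The first theorem shows a sharp difference between one coordinate and two.

**Theorem 1.** *For every instance $(\mu,Z_m,L)$:*

(i) $W_1(P,Q)\le K_1\le W_1(P,Q)+C/m$.

(ii) $|\Delta_1|\le K_d\le|\Delta_1|+C/\sqrt m$ *for all $d\ge2$.*

To treat each instance in dimension $d\ge2$, put
$$\kappa_k=\max_{j\le k}|\Delta_j|\quad(k<d),\qquad\kappa_d=\rho_d(\sigma),\qquad R_d=\frac1m+\max_{2\le k\le d}\frac{\kappa_k^{1/k}}{m^{1-1/k}}.$$

**Theorem 2.** *Let $d\ge2$. For every instance,*
$$K_d\le|\Delta_1|+C_d(\log m)^{d+3/2}R_d.$$
*If at least one value $L(z_i)$ is not an atom of $P$, then also*
$$K_d\ge\max\{|\Delta_1|,\ c_dR_d\}.$$

Thus $K_d$ equals $|\Delta_1|+R_d$ up to a power of $\log m$.

**Remark 1.** The lower bound holds for every representation, including learned ones. It needs some hypothesis on atoms, since $K_d=|\Delta_1|$ for the 0–1 loss and this can be zero.

**Remark 2.** Kawaguchi et al. (2018) propose the mixed terms of $V[f]$ as a measure of entanglement. The function $f$ constructed for Theorem 2 is a sum $\sum_jf_j(t_j)$ plus a function of variation at most $C_d$. Hence almost completely disentangled representations are nearly optimal on every instance covered by the lower bound.

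### 3.2 Representations of arbitrary dimension

Call $\mathcal T$ *tie-free* if each of its coordinates has an atomless distribution under $\mu$. Let $K^\circ$ be the infimum of $V[f]D^*[\mathcal T]$ over tie-free factorizations of all dimensions.

**Corollary 3.** *Let $M=\frac1m\max\{1,\ \sup_{k\ge1}(m|\Delta_k|)^{1/k}\}$. For every instance and every $\varepsilon>0$,*
$$M/6\le K^\circ\le C_\varepsilon m^\varepsilon M.$$

This is the converse announced in the abstract. Along a sequence of instances, $K^\circ=m^{-1+o(1)}$ if and only if $|\Delta_k|\le m^{-1+o(1)}$ for each fixed $k$.

### 3.3 Examples

The first example shows that every additional dimension can give a polynomial gain.

**Example 1.** Let $\mu$ be uniform on $[0,1]$, let $L(z)=z$, and fix $r\ge2$. Let $p_r$ be the Legendre polynomial of degree $r$ on $[0,1]$, with supremum norm one. Take $z_i$ to be the $(i-\frac12)/m$ quantile of the density $1+p_r/2$.

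Then $|\Delta_j|\le1/m$ for $j<r$, while $|\Delta_r|$ stays bounded away from zero as $m\to\infty$. Theorems 1 and 2 give
$$K_d=m^{-1+1/\min(d,r)}\quad\text{up to a power of }\log m,$$
although the true gap is at most $1/m$. The lower bound has no logarithm. Taking $r=2$ shows that the rate in Theorem 1(ii) is sharp for every fixed $d\ge2$.

The second example shows that $c_d$ must depend on $d$, and that Corollary 3 needs the tie-free condition.

**Example 2.** Let $L(z_i)=1/2$ for all $i$. Elsewhere let $L$ take the values $0$ and $1$, each with probability $1/2$. Then $\Delta_2=1/4$.

Define $Y(z)\subset\{1,\dots,m\}$ by $Y(z_i)=\{i\}$ and $Y=\emptyset$ on $\{L=0\}$, and let $Y$ be a uniformly distributed pair on $\{L=1\}$. Put $\mathcal T_j=1[j\notin Y]$ and $f(t)=\frac12\sum_{j\le m}(1-t_j)$.

The anchored boxes are the events $\{Y\supseteq S\}$. Their discrepancy is $1/(m(m-1))$ if $|S|=2$, and zero otherwise. Since $V[f]=m/2$, we get $K_m\le1/(2(m-1))$. In every fixed dimension, by contrast, $K_d\ge c_dm^{-1/2}$.

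## 4 Application to validation data

Suppose that $L$ is fixed, that $P$ has a continuous distribution function $F$, and that the $z_i$ are independent samples from $\mu$. Then $W_1(P,Q)=O_{\mathbb P}(m^{-1/2})$. Since $\kappa_k\le kW_1(P,Q)$, Theorem 2 gives, for $d\ge2$,
$$K_d=|\Delta_1|+O_{\mathbb P}\big(m^{-3/4}(\log m)^{d+3/2}\big).$$
Let $\mathbb B$ be a Brownian bridge. Donsker's theorem and Theorem 1(i) now yield the limits in distribution
$$\sqrt m\,K_1\Rightarrow\int_0^1|\mathbb B(F(s))|\,ds,\qquad\sqrt m\,K_d\Rightarrow\Big|\int_0^1\mathbb B(F(s))\,ds\Big|\quad(d\ge2).$$
On held-out data, two coordinates therefore make the bound asymptotically exact, whereas one coordinate does not.

## 5 Discussion

Table 1 collects the results.

**Table 1.** The optimized bound when $P$ has no atoms.

| | $d=1$ | fixed $d\ge2$ | all $d$, tie-free |
|---|---|---|---|
| Value | $W_1(P,Q)$ | $\lvert\Delta_1\rvert+R_d$ | $M$ |
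| Precision | additive $O(1/m)$ | factor $C_d(\log m)^{d+3/2}$ | factor $m^{o(1)}$ |
| Worst excess over the gap | $\Theta(1)$ | $\Theta(m^{-1/2})$ | $\Theta(m^{-1/2})$ |

The representations in our upper bounds are only measurable, and they are built from $\mu$ and $Z_m$. They evaluate the infimum, but a learner cannot compute them from the data alone. Indeed, up to the stated precision, the infimum retains nothing about the model except $P$ and $Q$. Any finer information about an architecture has to come from restricting $\mathcal T$.

Two questions remain open. We do not know whether a logarithmic factor is necessary in Theorem 2. We also do not determine $\inf_dK_d$ when ties are allowed, which by Example 2 can be much smaller than $K^\circ$.

## Appendix A. Outline and origin of the tools

The lower bounds apply the Koksma–Hlawka inequality to $\varphi\circ f$. They use the Banach algebra property of the variation (Blümlinger and Tichy, 1989) and Faà di Bruno's formula, as in Basu and Owen (2016).

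For the upper bounds, we place the data in the cube so that an additive function reproduces the losses. In dimension two, the placement uses the partial-sum device behind the coboundary theorem of Kwapień (1984). In general dimension there are three steps.

1. Lemma 6 splits a discretization of $m\sigma$ into divided differences without cancellation. It is dual to a one-dimensional finiteness principle of the kind studied by Fefferman et al. (2016).
2. Lemma 7 lifts a divided difference of order $k$ to a signed measure in dimension $k$ whose proper marginals vanish. It uses Schur polynomials; see Olshanski (2013) for their classical connection with splines. Copying each axis $N$ times then multiplies the variation by $N$ and divides the discrepancy by $N^k$.
3. Lemma 8 rounds the resulting measures to points. It is the standard transference argument (Beck, 1981; Aistleitner et al., 2018), adapted to choose one point from each measure.

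## Appendix B. Proofs

### B.1 Lower bounds

We use the Koksma–Hlawka inequality in the following form (Aistleitner and Dick, 2015, Theorem 1): if $L=f\circ\mathcal T$, then $|\sigma(\varphi)|\le V[\varphi\circ f]\,D^*[\mathcal T]$ for every continuous $\varphi:\mathbb R\to\mathbb R$ with $V[\varphi\circ f]<\infty$. In particular, $K_d\ge|\Delta_1|$.

**Lemma 4.** *Let $(\mathcal T,f)$ be a factorization in dimension $d$, with $V=V[f]$ and $D=D^*[\mathcal T]$. Then $V\ge1$, and:*

(a) *$|\Delta_k|\le(3V)^kD$ for all $k\ge1$.*

(b) *$\rho_d(\sigma)\le C_dV^dD$. If $d=1$, then $W_1(P,Q)\le VD$.*

(c) *If some $L(z_i)$ is not an atom of $P$, then $D\ge2^{-d}/m$. If $\mathcal T$ is tie-free, then $D\ge1/(2m)$.*

*Proof.* By (1), the oscillation of $f$ is at most $V$. Hence $V\ge1$ and $|f(\mathbf 1)|\le1+V\le2V$.

(a) A product of indicators of anchored boxes is another such indicator. The norm $\sum_t|\nu_t|$ in (1) is therefore submultiplicative, which gives $V[f^k]\le(3V)^k$.

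(b) For $d=1$, use $\operatorname{Var}(\varphi\circ f)\le V$ for every 1-Lipschitz $\varphi$.

In general, let $\varphi$ be admissible for $\rho_d$, with $\varphi(0)=0$. Extend it to $\mathbb R$ by its Taylor polynomials at $0$ and $1$, and multiply by a fixed cutoff equal to one on $[0,1]$. Its first $d$ derivatives are then bounded by $C_d$ on $\mathbb R$.

Fix a grid $G$. In (1), replace each factor $1[x_j\le t_j]$ by a smooth nonincreasing function $\chi_{j,t_j}:[0,1]\to[0,1]$ with the same values on the grid. This gives a smooth $\tilde f$ that equals $f$ on $G$. For nonempty $B\subset\{1,\dots,d\}$,
$$|\partial_B\tilde f(x)|\le H_B(x_B):=\sum_{t\ne\mathbf 1}|\nu_t|\prod_{j\in B}|\chi_{j,t_j}'(x_j)|,\qquad\int H_B\,dx_B\le V.$$
Faà di Bruno's formula reads
$$\partial_S(\varphi\circ\tilde f)=\sum_\pi\varphi^{(|\pi|)}(\tilde f)\prod_{B\in\pi}\partial_B\tilde f,$$
where $\pi$ ranges over the partitions of $S$. The blocks of $\pi$ involve disjoint variables, so each term has absolute integral at most $C_dV^{|\pi|}$ over the face indexed by $S$. Summing over the faces gives $V[\varphi\circ\tilde f]\le C_dV^d$. Since $G$ was arbitrary, $V[\varphi\circ f]\le C_dV^d$.

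(c) The point $x=\mathcal T(z_i)$ has empirical mass at least $1/m$. It has $\mathcal T_*\mu$-mass zero, because $\mathcal T^{-1}(x)\subset\{L=L(z_i)\}$. Its indicator is a signed sum of $2^d$ indicators of products of intervals $[0,x_j]$ or $[0,x_j)$. Each such product is empty or an increasing union of closed anchored boxes. Hence $1/m\le2^dD$.

In the tie-free case, the first coordinate has a continuous distribution function, while its empirical distribution function has a jump of at least $1/m$. $\square$

### B.2 From arrangements to factorizations

Let $q:[0,1)\to[0,1]$ be the quantile function of $P$. For $u\in[0,1)$ put
$$q_i(u)=q\Big(\frac{i-1+u}m\Big),\qquad a_i=\int_0^1q_i,\qquad\omega_i=\sup q_i-\inf q_i.$$
Order the data so that $b_i=L(z_i)$ is nondecreasing. Then
$$\sum_i\omega_i\le1,\qquad\sum_i(a_i-b_i)=m\Delta_1,\qquad\sum_i|a_i-b_i|\le mW_1(P,Q).\tag{2}$$

A *$(\lambda,v)$-arrangement* of $J\subset\{1,\dots,m\}$ consists of distinct points $x_i,y_i\in(0,1)^d$ for $i\in J$, and a function $g(t)=\sum_jg_j(t_j)$ with right-continuous step functions $g_j$ on $[0,1)$. We require that:

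- on each axis, the points $x_i$ have distinct coordinates;
- $|\#\{i:x_i\le t\}-\#\{i:y_i\le t\}|\le\lambda$ for all $t$;
- $\sum_j(\|g_j\|_\infty+\operatorname{Var}g_j)+\sum_{i\in J}(|g(x_i)-a_i|+|g(y_i)-b_i|)\le v$.

**Lemma 5.** *Suppose that $J$ has a $(\lambda,v)$-arrangement, and let $I$ be its complement. Then some tie-free factorization in dimension $d$ satisfies*
$$V[f]D^*[\mathcal T]\le\frac1m\sum_{i\in I}|a_i-b_i|+\frac{C_d(\lambda+1)(v+1)}m.$$

*Proof.* Since $\mu$ is atomless, there is a uniform random variable $U$ on $\mathcal Z$ with $L=q(U)$ almost surely (Föllmer and Schied, 2016, Appendix A.3). We can therefore partition $\mathcal Z\setminus Z_m$ into a null set $E_0$ and sets $E_1,\dots,E_m$ of measure $1/m$. On $E_i$ we have $L=q_i(U_i)$, where $U_i=mU-(i-1)$ is uniform on $[0,1)$. Let $\Lambda=\lceil\lambda\rceil+d$.

*Indices in $J$.* Shrink the arrangement into $(0,1/3)^d$, and extend each $g_j$ by zero. For small $\eta$, the cubes $B_i=x_i+[0,\eta)^d$ lie in $(0,1/3)^d$, contain no point $y_{i'}$, and have disjoint projections on each axis. Moreover, $g$ is constant on each of them.

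Set $\mathcal T(z_i)=y_i$, and set $\mathcal T=x_i+\eta U_i\mathbf 1$ on $E_i$. Define the correction
$$e(t)=\sum_{i\in J}\big(b_i-g(y_i)\big)1[t=y_i]+\sum_{i\in J}\Big(q_i\big(\tfrac{t_1-x_{i,1}}\eta\big)-g(x_i)\Big)1_{B_i}(t).$$
Each term is a product of univariate functions that vanish at $1$, so its variation is the product of their variations. By (2), $V[e]\le2^d(v+2)$.

The boundary of an anchored box cuts at most $d$ of the cubes. This part of the data therefore has discrepancy at most $\Lambda/m$.

*Indices in $I$.* Divide $I$ into consecutive groups $I_1,I_2,\dots$ of size $\Lambda$, the last possibly smaller. Make a list, group by group, with indices increasing within each half of a group. For odd $r$, list the points $z_i$ of $I_r$ and then its sets $E_i$. For even $r$, list the sets first.

Assign consecutive half-open subintervals of $[1/3,2/3)$ to the items of the list. Define $\psi$ to be $b_i$ on the interval of $z_i$, and a rescaled copy of $q_i$ on the interval of $E_i$. Map each item to the corresponding segment of the diagonal, using $U_i$ for $E_i$, so that $L=\psi(\mathcal T_1)$ on it. Complete groups have net mass zero, so every initial segment has discrepancy at most $\Lambda/m$.

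Each of the two types of item appears in nondecreasing order of value. The variation of $\psi$ apart from the changes of type is thus at most $2$. There is one change of type in each group. It costs at most $\min_{i\in I_r}|a_i-b_i|$ plus the ranges of the two types of value in that group, and these ranges sum to at most $2$ over all groups. Hence the variation of $\psi$ on $[1/3,2/3)$ is at most $\Lambda^{-1}\sum_{i\in I}|a_i-b_i|+5$.

*Conclusion.* Put $\psi=0$ on $[0,1/3)$ and $\psi(s)=3s-2$ on $[2/3,1]$. On $E_0$, put $\mathcal T=\frac{2+L}3\mathbf 1$. Then $f(t)=g(t)+e(t)+\psi(t_1)$ satisfies $L=f\circ\mathcal T$ everywhere, $\mathcal T$ is tie-free, and
$$V[f]\le\Lambda^{-1}\sum_{i\in I}|a_i-b_i|+C_d(v+1).$$
A box that meets the diagonal part contains the whole $J$ part, whose net mass is zero. The two discrepancies therefore do not add, and $D^*[\mathcal T]\le\Lambda/m$. $\square$

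Since $|a_i-b_i|\le1$, we can greedily choose a set $I$ of indices for which $a_i-b_i$ has the sign of $\Delta_1$, so that its complement $J$ satisfies
$$\sum_{i\in I}|a_i-b_i|\le m|\Delta_1|,\qquad\Big|\sum_{i\in J}(a_i-b_i)\Big|\le1.\tag{3}$$

To build arrangements, we divide each axis into finitely many half-open *cells*, attach a real *label* to each cell, and let $g_j$ be the label. A *run* is a block of consecutive cells with nondecreasing labels.

### B.3 Proof of Theorem 1

The lower bounds are in Section B.1. For the upper bound in (i), apply Lemma 5 with $J=\emptyset$ and use (2).

For (ii), it suffices to take $d=2$. Start from (3). If $|J|\le3$, move all of $J$ into $I$ and apply Lemma 5. Otherwise let $N=\lfloor\sqrt{|J|}\rfloor\ge2$, and move at most $2N$ indices into $I$ so that $|J|=N^2$. This adds at most $2/\sqrt m$ to the bound of Lemma 5, and now $|\sum_J(a_i-b_i)|\le2N+1$.

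Split $J$ into $N$ consecutive groups of size $N$. Let $\beta_p$ be the mean of the $b_i$ in group $p$. Let $\alpha_p$ be the mean of the $a_i$ in group $p$, minus $N^{-2}\sum_J(a_i-b_i)$. Then $\sum_p(\beta_p-\alpha_p)=0$ and $|\beta_p-\alpha_p|\le2$. By monotonicity, replacing every $a_i$ and $b_i$ by the corresponding $\alpha_p$ and $\beta_p$ causes a total error of at most $4N+1$.

Reorder the groups so that the partial sums of $\beta_p-\alpha_p$ stay in $[-2,2]$. This is possible by always choosing a term of sign opposite to the current sum. Indexing the groups by $p\in\mathbb Z_N$, we get numbers $u_p\in[-2,2]$ with $u_{p+1}-u_p=\beta_p-\alpha_p$. With $u_p'=\alpha_p-u_p$,
$$u_p+u_p'=\alpha_p,\qquad u_{p+1}+u_p'=\beta_p.$$

Give each axis $N$ runs, numbered $0,\dots,N-1$. Each run has one cell for each $p$, labelled $u_p$ on the first axis and $u'_p$ on the second, and its cells are sorted by label. The variation of the labels is $O(N)$.

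Let $i$ be member number $k\in\{0,\dots,N-1\}$ of group $p$. Place its two points at cell centres as follows:

- the first coordinate of $x_i$ is in cell $p$ of run $k$;
- the first coordinate of $y_i$ is in cell $p+1$ of run $k$;
- the second coordinate of both is in cell $p$ of run $p+k\bmod N$.

Then $g(x_i)=\alpha_p$ and $g(y_i)=\beta_p$, and the distinctness conditions hold.

Fix $t$. The contributions of $x_i$ and $y_i$ to the discrepancy cancel unless run $k$ of the first axis contains $t_1$. For that $k$, the groups $p$ whose second coordinate is at most $t_2$ form a cyclic interval in $\mathbb Z_N$. Let $\chi(p)$ indicate that the centre of cell $p$ of run $k$ is at most $t_1$. The discrepancy is the sum of $\chi(p)-\chi(p+1)$ over the cyclic interval, so it telescopes to a number in $\{-1,0,1\}$.

We have a $(1,C\sqrt m)$-arrangement, and Lemma 5 gives (ii). $\square$

### B.4 Three lemmas for general dimension

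For $s_0<\dots<s_k$, the *divided difference* of order $k$ is the signed measure
$$[s_0,\dots,s_k]=\sum_iw_i\delta_{s_i},\qquad w_i=\prod_{l\ne i}(s_i-s_l)^{-1}.$$
The sign of $w_i$ is $(-1)^{k-i}$. Its value on $\varphi\in C^k$ is $\varphi^{(k)}(\xi)/k!$ for some $\xi\in[s_0,s_k]$. We say that a sum of finitely supported measures has *no cancellation* if, at each point, all nonzero terms have the same sign.

We use the following classical facts. The B-splines $M_i(x)=d\,[s_i,\dots,s_{i+d}](\cdot-x)_+^{d-1}$ on any increasing sequence of knots satisfy (de Boor, 1976):

- **(S1)** $\sum_i|c_i|\le C_d\|\sum_ic_iM_i\|_1$.
- **(S2)** $\sum_ic_iM_i$ has at most as many sign changes as $(c_i)$.

Descartes' rule for Laplace transforms (Pólya and Szegő, 1976, Part V) gives:

- **(S3)** If $u\not\equiv0$ is continuous and compactly supported with $r$ sign changes, its convolution with a Gaussian has at most $r$ real zeros, counted with multiplicity.

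**Lemma 6.** *Let $d\ge2$, and let $\tau$ be a finitely supported signed measure on $[0,1]$ of total mass zero. Then $\tau$ is a finite sum, with no cancellation, of multiples of divided differences of orders $1,\dots,d$. The sum $\gamma_k$ of the absolute coefficients of order $k$ satisfies*
$$\gamma_k\le C_d\max_{j\le k}|\tau(s^j)|\quad(k<d),\qquad\gamma_d\le C_d\rho_d(\tau).$$

*Proof.* *Step 1: lower orders.* For $k=d,d-1,\dots,1$ in turn, proceed as follows. While the current measure has $k+1$ atoms of alternating signs, subtract the largest multiple of their divided difference that causes no cancellation. Each subtraction removes an atom. Let $\tau_k$ be the total subtracted at stage $k$. The final remainder has one sign and mass zero, so $\tau=\sum_k\tau_k$.

For $k<d$, the measure at the start of stage $k$ has at most $k$ sign changes. All its alternating $(k+1)$-tuples have the same sign pattern, so all coefficients at this stage have the same sign. Thus $\gamma_k=|\tau_k(s^k)|$. Since $\tau_l(s^k)=0$ for $l>k$,
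$$\gamma_k\le|\tau(s^k)|+\sum_{l<k}\binom kl\gamma_l.$$
Induction gives the bounds for $k<d$. It follows that
$$\rho_d(\tau_d)\le\rho_d(\tau)+\sum_{k<d}\gamma_k\le C_d\rho_d(\tau).$$

*Step 2: a new decomposition of $\tau_d$.* Assume $\tau_d\neq0$. Let $\mathcal V$ be the finite-dimensional space of measures on $\operatorname{supp}\tau_d$ that annihilate polynomials of degree less than $d$. For $\theta\in\mathcal V$, put
$$u_\theta(x)=\theta\big((\cdot-x)_+^{d-1}\big)/(d-1)!.$$
This function is supported in $[0,1]$, and $\theta(\varphi)=\int u_\theta\varphi^{(d)}$. Hence $\theta\mapsto u_\theta$ is injective. Testing with functions $\varphi$ whose derivatives of order below $d$ vanish at $0$ gives $\|u_\theta\|_1\le\rho_d(\theta)$.

Choose a centred Gaussian density $\phi$ so narrow that $\tilde u_\theta=u_\theta*\phi$ satisfies $\|\tilde u_\theta\|_1\ge\frac12\|u_\theta\|_1$ on all of $\mathcal V$. Consider the cone
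$$\mathcal C=\{\theta\in\mathcal V:\ \theta(\{s\})\tau_d(\{s\})\ge0\text{ for all }s,\ \ \tilde u_\theta\tilde u_{\tau_d}\ge0\text{ on }\mathbb R\}.$$
It is closed, convex and pointed, so $\tau_d$ is a finite sum of elements of its extreme rays. The analytic function $\tilde u_{\tau_d}$ is nonzero almost everywhere, so $\|\tilde u_\theta\|_1$ is additive on $\mathcal C$.

Let $\theta$ span an extreme ray, with atoms $s_1<\dots<s_n$. The measures in $\mathcal V$ supported on these atoms form a space of dimension $n-d$, with the consecutive divided differences as a basis. Write
$$\theta=\sum_{i=1}^{n-d}c_i[s_i,\dots,s_{i+d}],\qquad\text{so that}\qquad u_\theta=\frac1{d!}\sum_ic_iM_i.$$

We claim that the $c_i$ strictly alternate in sign. Otherwise, by (S2) and (S3), $\tilde u_\theta$ has at most $n-d-2$ zeros counted with multiplicity. Counting dimensions gives a $\theta'\in\mathcal V$ supported on the same atoms, not proportional to $\theta$, such that $\tilde u_{\theta'}$ vanishes at those zeros to at least the same orders. The ratio $\tilde u_{\theta'}/\tilde u_\theta$ then extends continuously to $\mathbb R$.

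This ratio has a finite limit at $+\infty$. Indeed, $u_{\theta'}=a\,u_\theta$ on $[s_{n-1},\infty)$ for some constant $a$, so $\tilde u_{\theta'}(x)-a\tilde u_\theta(x)=O(\phi(x-s_{n-1}))$. On the other hand, $u_\theta$ has a fixed nonzero sign on $(s_{n-1},s_n)$, so $|\tilde u_\theta(x)|/\phi(x-s_{n-1})\to\infty$. The same argument applies at $-\infty$.

The ratio is therefore bounded, and $\theta\pm\epsilon\theta'\in\mathcal C$ for small $\epsilon$. This contradicts extremality and proves the claim.

By the claim, the sign of $c_i[s_i,\dots,s_{i+d}]$ at a node $s_j$, namely $\operatorname{sign}(c_i)(-1)^{i+d-j}$, does not depend on $i$. So the expansion of $\theta$ has no cancellation. By (S1), $\sum_i|c_i|\le C_d\|\tilde u_\theta\|_1$. Summing over the extreme rays gives
$$\gamma_d\le C_d\|\tilde u_{\tau_d}\|_1\le C_d\rho_d(\tau_d)\le C_d\rho_d(\tau).\qquad\square$$

Write $\mathbb G=m^{-1}\mathbb Z$.

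**Lemma 7.** *Let $s_0<\dots<s_k$ lie in $\mathbb G$, with weights $w_i$ as above, and let $\ell=s_k-s_0$. There are a number $o\in\mathbb G\cap[s_0-k\ell,s_0]$ and random vectors $X^{(0)},\dots,X^{(k)}$ in $(\mathbb G\cap[0,\ell])^k$ with*
$$o+\sum_jX_j^{(i)}=s_i.$$
*Moreover, the function $F(x)=\sum_iw_i\mathbb P(X^{(i)}\le x)$ satisfies $|F|\le C_k\ell^{-k}$, and it vanishes whenever some $x_j\ge\ell$.*

*Proof.* For nonnegative integers $p_1<\dots<p_r$, let $S_p(\zeta)=\det(\zeta_j^{p_i})/\det(\zeta_j^{i-1})$ be the Schur polynomial in $r$ variables (Macdonald, 1995, Chapter I). It has nonnegative coefficients and is homogeneous of degree $\sum_i p_i-\binom r2$. Its degree in each variable is at most $p_r-r+1$, and
$$S_p(\mathbf 1)=\prod_{i<l}\frac{p_l-p_i}{l-i}.\tag{4}$$

Put $n_i=m(s_k-s_{k-i})$, so that $0=n_0<\dots<n_k=m\ell$. Let $n\setminus i$ denote $n$ with $n_i$ omitted. Set the last of the $k+1$ variables of $S_n$ equal to $1$, and expand its numerator along that column. For $\zeta=(\zeta_1,\dots,\zeta_k)$, this gives
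$$\sum_{i=0}^k(-1)^{k-i}S_{n\setminus i}(\zeta)=S_n(\zeta,1)\prod_{j=1}^k(1-\zeta_j).$$
Let $w_i'=\prod_{l\ne i}(n_i-n_l)^{-1}=(-m)^{-k}w_{k-i}$. By (4), $S_{n\setminus i}(\mathbf 1)=k!\,|w_i'|\,S_n(\mathbf 1)$. Therefore
$$\sum_iw_i'\frac{S_{n\setminus i}(\zeta)}{S_{n\setminus i}(\mathbf 1)}=\frac{S_n(\zeta,1)}{k!\,S_n(\mathbf 1)}\prod_{j=1}^k(1-\zeta_j).\tag{5}$$

Let $mX^{(k-i)}$ have probability generating function $S_{n\setminus i}(\zeta)/S_{n\setminus i}(\mathbf 1)$. Its coordinates lie in $[0,m\ell]$, and their sum is a constant minus $n_i$. This gives the number $o$, whose range follows from $0\le\sum_jX^{(0)}_j\le k\ell$.

Dividing (5) by $\prod_j(1-\zeta_j)$ forms cumulative sums. Thus, for $x\in\mathbb G^k$, the value $F(x)$ is $(-m)^k/k!$ times the coefficient of $\zeta^{mx}$ in $S_n(\zeta,1)/S_n(\mathbf 1)$. This coefficient vanishes if some $x_j\ge\ell$.

It remains to bound a coefficient of $S_n$. Such a coefficient counts Gelfand–Tsetlin patterns with prescribed row sums. These are integer arrays $(e_{r,i})$, for $0\le r\le k$ and $0\le i\le k-r$, with
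$$e_{0,i}=n_i-i,\qquad e_{r-1,i}\le e_{r,i}\le e_{r-1,i+1}.$$
For $r\ge1$, the entry $e_{r,i}$ lies between $e_{0,i}$ and $e_{0,i+r}$, so it has at most $n_{i+r}-n_i$ possible values. In each such row, one of the differences $n_{i+r}-n_i$ is at least $n_k/k$. The corresponding entry is determined by the other entries and the row sum. The coefficient is thus at most
$$(k/n_k)^k\prod_{i<l}(n_l-n_i)\le C_k(m\ell)^{-k}S_n(\mathbf 1).\qquad\square$$

**Lemma 8.** *Let $\pi_1,\dots,\pi_n$ be absolutely continuous probability measures on $(0,1)^d$, and let $\pi_i(\Omega_i)=1$. There are points $x_i\in\Omega_i$, with distinct coordinates on each axis, such that*
$$\sup_t\Big|\sum_i\big(1[x_i\le t]-\pi_i([\mathbf 0,t])\big)\Big|\le C_d(\log2n)^{d+1/2}.$$

*Proof.* Replace each $\pi_i$ by $2^R$ independent samples of weight $2^{-R}$. By the Glivenko–Cantelli theorem, for large $R$ there is an outcome with total error at most $1$, with all points in the required sets, and with distinct coordinates. We halve this set $R$ times.

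Suppose that $N=2^rn$ points remain, and pair up the points belonging to each $i$. Form dyadic boxes using the ranks of the coordinates, and let $H=(2+\log_2N)^d$. Each point lies in at most $H$ dyadic boxes. Anchored boxes cut out at most $(N+1)^d$ subsets of the points, and each subset is a disjoint union of at most $H$ dyadic boxes.

To each pair, associate the difference of the incidence vectors of its two points, indexed by the dyadic boxes. It has norm at most $\sqrt{2H}$. Consider the convex set of vectors whose sum over each of the above unions is at most $C_d\sqrt{H\log2N}$ in absolute value. By a union bound, its standard Gaussian measure exceeds $1/2$.

Banaszczyk (1998) proved that vectors of norm at most $1/5$ have a signed sum in any convex body of Gaussian measure at least $1/2$. We thus obtain signs with discrepancy at most $C_dH\sqrt{\log2N}$ on all anchored boxes. Keep one point of each pair according to its sign, and double its weight. The error is at most $C_d2^{-r}(\log2^{r+1}n)^{d+1/2}$. Summing over $r\ge1$ proves the lemma. $\square$

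### B.5 Proof of Theorem 2

**Lower bound.** Lemma 4 gives $\kappa_k\le C_dV^kD$ for $2\le k\le d$, and $D\ge2^{-d}/m$. Hence
$$VD\ge c_d\kappa_k^{1/k}D^{1-1/k}\ge c_d\kappa_k^{1/k}m^{-1+1/k}.$$
Also $VD\ge2^{-d}/m$, since $V\ge1$. Together these give $VD\ge c_dR_d$.

**Upper bound.** Take $I$ and $J$ as in (3). We construct an arrangement of $J$.

*Step 1: decomposition.* Round $a_i$ and $b_i$ down to $a_i',b_i'\in\mathbb G$, and let $\tau=\sum_{i\in J}(\delta_{a_i'}-\delta_{b_i'})$. By (2) and (3),
$$|\tau(s)|\le3,\qquad|\tau(\varphi)-m\sigma(\varphi)|\le(3+m|\Delta_1|)\|\varphi'\|_\infty.$$
Lemma 6 writes $\tau$ as a sum of *pieces* $c\,[s_0,\dots,s_k]$, with $\gamma_1\le C_d$ and $\gamma_k\le C_d(1+m\kappa_k)$ for $k\ge2$. Thus
$$\Gamma:=1+\max_{k\le d}\gamma_k^{1/k}\le C_d\,mR_d.\tag{6}$$

Give a piece the *class* $(k,h,p)$, where $k$ is its order, $h\in[1/m,1]$ is the power of two with $h/2<s_k-s_0\le h$, and $p=\lfloor s_0/h\rfloor<1/h$. Let $\gamma_{k,h,p}$ be the sum of $|c|$ over the class.

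*Step 2: the axes.* A run *through* an interval has the points of $\mathbb G$ in that interval as its labels. On each axis $j\ge2$, and for each $h$, place
$$N_h=\lceil\Gamma/h\rceil$$
runs through $[0,h]$. The first cell of each of these axes has label $0$.

On the first axis, for each class, place
$$N_{k,h,p}=\Big\lceil\frac{\gamma_{k,h,p}}{h\,\Gamma^{k-1}}\Big\rceil$$
runs through $[(p-d)h,(p+2)h]$. Keep the runs with the same $(k,h)$ together, in increasing order of $p$. Finish this axis with one extra run through $[0,1]$.

All labels are bounded by $C_d$. We have $hN_h\le\Gamma+1$ and $h\sum_pN_{k,h,p}\le\gamma_k\Gamma^{1-k}+1\le\Gamma+1$. Since there are $O(\log m)$ values of $h$,
$$\sum_j(\|g_j\|_\infty+\operatorname{Var}g_j)\le C_d\Gamma\log m.\tag{7}$$

*Step 3: a measure for each node.* Fix a piece of class $(k,h,p)$, with $o$, $X^{(i)}$ and $F$ from Lemma 7. For its node $s_i$, draw $X=X^{(i)}$. Independently, choose a uniformly random run of this class on the first axis, and a uniformly random one of the $N_h$ runs on each of the axes $2,\dots,k$.

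In these runs, select the cells labelled $o+X_1,X_2,\dots,X_k$. These cells exist by the ranges in Lemma 7. On the remaining axes, select the first cell. Let $\pi^{(i)}$ be the law of a uniform point in the product of the selected cells. It is absolutely continuous and is concentrated on $\{g=s_i\}$.

Let $\Xi$ be the sum of $c\sum_iw_i\pi^{(i)}$ over all pieces. We claim that
$$|\Xi([\mathbf 0,t])|\le C_d\quad\text{for all }t.\tag{8}$$
The function $t\mapsto\Xi([\mathbf 0,t])$ is affine in each variable on each product of cells. We may therefore assume that every $t_j$ is an endpoint of a cell.

Condition on the $k$ runs chosen for a piece. The piece contributes either zero or $c$ times a value of $F$. The contribution is zero if one of these runs lies entirely above the corresponding $t_j$. By Lemma 7, it is also zero if one of them lies entirely below $t_j$. So all $k$ runs must have $t_j$ in their interior.

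Only one run on each axis has that property. Hence only one class contributes, and for each of its pieces the event has probability at most $1/(N_{k,h,p}N_h^{k-1})$. Since $|F|\le C_dh^{-k}$,
$$|\Xi([\mathbf 0,t])|\le\frac{C_d\,\gamma_{k,h,p}\,h^{-k}}{N_{k,h,p}N_h^{k-1}}\le C_d,$$
which proves (8).

*Step 4: from measures to points.* For $s\in\mathbb G\cap[0,1]$, let $A_s$ and $B_s$ count the indices $i\in J$ with $a_i'=s$ and with $b_i'=s$, respectively. Let $\Pi_s$ be the sum of $|cw_i|\pi^{(i)}$ over all pieces and all their nodes equal to $s$. Because there is no cancellation, $\Pi_s$ has mass $|A_s-B_s|$, and
$$\Xi=\sum_s\operatorname{sign}(A_s-B_s)\,\Pi_s.$$

Let $\pi_s^0$ be uniform on the product of the cell labelled $s$ in the extra run with the first cells of the other axes. To each index with $a_i'=s$, assign the probability measure
$$\big(\min(A_s,B_s)\,\pi_s^0+1[A_s>B_s]\,\Pi_s\big)/A_s.$$
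To each index with $b_i'=s$, assign the same expression with $A$ and $B$ exchanged. The sum of the first family minus the sum of the second is $\Xi$.

Apply Lemma 8 to the first family to get points $x_i$ with $g(x_i)=a_i'$. Apply it to the second family, excluding the points $x_i$, to get points $y_i$ with $g(y_i)=b_i'$. The rounding errors $|a_i-a_i'|$ and $|b_i-b_i'|$ sum to at most $2$. By (7) and (8), we have a $(\lambda,v)$-arrangement with
$$\lambda\le C_d(\log m)^{d+1/2},\qquad v\le C_d\Gamma\log m.$$
Lemma 5, together with (3) and (6), gives the upper bound. Remark 2 also follows, since the correction $e$ in Lemma 5 has variation at most $C_d$ here. $\square$

### B.6 Proof of Corollary 3

For a tie-free factorization of any dimension, Lemma 4 gives $VD\ge1/(2m)$ and
$$VD\ge\tfrac13|\Delta_k|^{1/k}D^{1-1/k}\ge\frac{(m|\Delta_k|)^{1/k}}{6m}\qquad(k\ge1).$$
Hence $K^\circ\ge M/6$.

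For the upper bound, choose $d\ge2$ with $1/d<\varepsilon$. For $j\le k$, we have $(m|\Delta_j|)^{1/k}\le mM$. Also $\rho_d(\sigma)\le1$ and $|\Delta_1|\le M$. Therefore $R_d\le2m^{1/d}M$. The factorization constructed for Theorem 2 is tie-free, so
$$K^\circ\le M+C_d(\log m)^{d+3/2}m^{1/d}M\le C_\varepsilon m^\varepsilon M.\qquad\square$$
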